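# Euclidean Distortion of Palm Tree Space: Nearly Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Most statistical methods take vectors as input, so samples of phylogenetic trees are often mapped to a Euclidean space before they are analyzed. We ask how faithfully this can be done for palm tree space, the space of phylogenetic trees on $N\ge 8$ leaves with the tropical metric. Maps that are linear in the leaf-to-leaf distances distort this metric by a factor of order at least $N$. We construct a nonlinear embedding into Hilbert space with distortion $O(\sqrt N\log\log N)$. We also prove that every embedding into Hilbert space has distortion $\Omega(\sqrt{N\log\log N})$, even on equidistant trees. The excess over $\sqrt N$ is a cost of flatness, since the least distortion into a CAT(0) space has order $\sqrt N$. For fixed $0<\alpha<1$, we show that the $\alpha$-th power of the tropical metric has Euclidean distortion of order exactly $N^{\alpha/2}$. All bounds concern the worst case over pairs of trees. A factor $\sqrt{\log\log N}$ remains between the two main bounds.

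**Keywords:** bi-Lipschitz embedding; Euclidean distortion; phylogenetic tree space; tropical metric; ultrametric.

## 1 Introduction

A phylogenetic analysis rarely ends with a single tree. Different genes, bootstrap replicates and posterior draws give different trees, and the resulting collection has to be summarized, classified or visualized. A common first step is to replace each tree by a vector, either explicitly, as in multidimensional scaling, or implicitly through a kernel. This step changes the distances between trees, and the changes can affect the conclusions (Smith, 2022).

The best known geometry on the set of trees is that of Billera et al. (2001), called *BHV space*. Monod et al. (2018) proposed *palm tree space* $\mathcal P_N$, the set of trees on $N$ leaves with the tropical metric, as an alternative setting for statistics. They gave two quantitative comparisons with more familiar geometries. Their stability theorem bounds the tropical distance by $\sqrt{N+1}$ times the BHV distance. Their comparison of tropical and Euclidean balls gives Euclidean coordinates on $\mathcal P_N$ that preserve distances up to a factor of about $\sqrt2\,N$.

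Here we determine how far the second comparison can be improved, up to a factor $\sqrt{\log\log N}$. Writing $c_2(\mathcal P_N)$ for the least distortion of a map from $\mathcal P_N$ to Hilbert space, we prove for $N\geq 8$ that
$$
c\sqrt{N\log\log N}\ \le\ c_2(\mathcal P_N)\ \le\ C\sqrt N\,\log\log N ,
$$
with absolute constants $c,C>0$. To our knowledge, no upper bound of order less than $N$ was known, and no lower bound beyond the order $\sqrt N$ that comes from a single tree topology. Thus the branching between topologies costs an unbounded extra factor, but one that grows very slowly.

Section 2 fixes notation, rules out linear coordinates and discusses earlier work. Section 3 proves the lower bound, and Section 4 constructs the embedding. Section 5 gives matching bounds for CAT(0) targets and for powers of the tropical metric. Section 6 discusses implications and open questions.

## 2 Background and Motivation

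Logarithms are to base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a_+=\max(a,0)$.

### 2.1 Palm Tree Space and Distortion

Put $n=\binom N2$. A tree is recorded by its vector $w\in\mathbb R^n$ of distances between leaves. This vector satisfies the *four-point condition*: for distinct leaves $i,j,k,l$, the maximum of $w_{ij}+w_{kl}$, $w_{ik}+w_{jl}$ and $w_{il}+w_{jk}$ occurs at least twice. Conversely, any vector with this property becomes a tree metric after adding a large multiple of $\mathbf 1=(1,\dots,1)$. Palm tree space $\mathcal P_N$ is therefore the set of such vectors modulo $\mathbb R\mathbf 1$, with the metric
$$
d_{\rm tr}(w,w')=\max_{i<j}(w_{ij}-w'_{ij})-\min_{i<j}(w_{ij}-w'_{ij}).
$$

**Definition 1.** A map $F$ between metric spaces has *distortion at most $L$* if, for some $s>0$ and all $x,y$,
$$
s\,d(x,y)\le d(F(x),F(y))\le Ls\,d(x,y).
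$$
The *Euclidean distortion* $c_2(Y)$ is the infimum of the distortions of maps from $Y$ to a Hilbert space.

After rescaling the target we may take $s=1$, so that $F$ is *noncontracting* and $L$-Lipschitz. We use the standard fact, a consequence of compactness for Gram matrices, that $c_2(Y)$ is the supremum of $c_2$ over the finite subsets of $Y$.

### 2.2 Linear Coordinates

The ball inclusions of Monod et al. (2018, Section 3.3) give a linear map $\mathbb R^n/\mathbb R\mathbf 1\to\mathbb R^{n-1}$ with distortion at most $2\sqrt{n-1}$. This has the optimal order among linear maps, even if only distances between trees are to be preserved.

**Proposition 2.** *For $N\ge3$, every linear map $A$ from $\mathbb R^n/\mathbb R\mathbf 1$ to a Hilbert space has distortion at least $\sqrt n/2$ on $\mathcal P_N$.*

*Proof.* Let $A$ be noncontracting and $L$-Lipschitz on $\mathcal P_N$. Each vector $-e_{ij}$ represents a tree at distance 1 from $0$, so $\|Ae_{ij}\|\ge1$. For $\epsilon\in\{\pm1\}^N$, the vector $w_{ij}=-\epsilon_i\epsilon_j/2$ represents a tree at distance at most 1 from $0$. Averaging over $\epsilon$ gives
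$$
L^2\ge\mathbb E\|Aw\|^2=\tfrac14\sum_{i<j}\|Ae_{ij}\|^2\ge n/4. \qquad\square
$$

### 2.3 Reduction to Ultrametrics

For a finite set $X$, let $\mathcal V(X)$ be the set of symmetric functions $u:X\times X\to[0,1]$ with $u_{xx}=0$ and $u_{xz}\le\max(u_{xy},u_{yz})$. We give it the distance $\|u-v\|_\infty$ and write $\mathcal V_N$ when $|X|=N$. The *clusters* $B_t(x)=\{y:u_{xy}\le t\}$ partition $X$ at each height $t\geq 0$.

For $2d\le N$, the space $\mathcal V_N$ contains the cube $([0,1]^d,\|\cdot\|_\infty)$ isometrically. Indeed, use the coordinates as the distances within $d$ disjoint pairs, and set all other distances equal to 1.

A *path* will mean a 1-Lipschitz map from an interval to $\mathcal V(X)$. If $D=\|u-v\|_\infty$, then
$$
s\mapsto\max(u-s,\ v-D+s,\ 0),\qquad 0\le s\le D,
$$
taken entrywise, is a path from $u$ to $v$. So $\mathcal V(X)$ is geodesic (compare Gasparovic et al., 2019), and Lipschitz constants can be checked along paths.

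**Lemma 3.** *Let $N\ge3$.*

1. *The space $\mathcal V_{N-1}$ embeds into the equidistant trees of $\mathcal P_N$ with distortion at most 2.*
2. *Every finite subset of $\mathcal P_N$ embeds into $\mathcal V_{3N-3}$ with distortion at most 18.*

*Proof.* If two vectors agree in some coordinate, their tropical distance is between one and two times their sup distance. For the first claim, put $w_{xy}=1+u_{xy}$ and $w_{xN}=2$ for distinct $x,y<N$.

For the second, choose representatives with $w_{12}=0$ and apply the transform of Farris et al. (1970):
$$
a_x=w_{xN},\qquad u_{xy}=w_{xy}-w_{xN}-w_{yN}\qquad(x\neq y,\ \ x,y<N). \tag{1}
$$
This linear map and its inverse have norm at most 3 for the sup norm. Hence (1) has distortion at most $2\cdot 9$ on $\mathcal P_N$. The four-point condition for $x,y,z,N$ says that the maximum of $u_{xy},u_{xz},u_{yz}$ occurs at least twice.

On a finite set of trees, a common shift and rescaling puts all $a_x$ and $u_{xy}$ in $[0,1]$. Now adjoin to $u$ one new pair of points at distance $a_x$ for each $x$, and set all remaining distances equal to 1. $\square$

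### 2.4 Embeddings of Trees and of Tree Spaces

The sup distance between ultrametrics is a case of the cophenetic metrics of Cardona et al. (2013). It is also an interleaving distance on labeled merge trees (Munch and Stefanou, 2018). For the related spaces of persistence diagrams with boundedly many points, Hilbert embeddings were constructed by Bate and Garcia-Pulido (2022) and Mitra and Virk (2024).

The closest results to ours concern the points of *one* tree. Bourgain (1986) showed that the complete binary tree with $N$ leaves has Euclidean distortion at least $c\sqrt{\log\log N}$. Matoušek (1999) proved the matching upper bound for all trees with $N$ leaves. Our lower bound applies Bourgain's obstruction, in the Markov convexity form of Lee et al. (2009), to many leaves at once.

Our upper bound borrows Matoušek's device of dividing each root path into logarithmically many pieces and ignoring a short initial part of each. The new difficulty is that the tree itself varies, and moving one internal node may change the position of every leaf relative to the tree. We also use the gluing of Hilbert-valued maps by square roots of partitions of unity (Dadarlat and Guentner, 2007), random landmarks (Thorup and Zwick, 2005), and the selection of scales by the growth of balls (Krauthgamer et al., 2005).

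## 3 A Lower Bound from Mobile Leaves

Fix an integer $q\ge1$. Let $\mathbb B$ be the complete binary tree of depth $2^q$, regarded as a metric tree with edges of length $2^{-q}$. Its tips have height 0 and its root has height 1. Write $p\vee p'$ for the lowest common ancestor of two points.

Let $\gamma:[0,1]\to\mathbb B$ run at unit speed from the root to a uniformly random tip. Let $\mu$ be the law of $\gamma(t)$ for an independent uniform $t\in[0,1]$.

**Lemma 4.** *Let $f$ be a Lipschitz map from $\mathbb B$ to a Hilbert space. Suppose that $\|f(p)-f(p')\|\ge s$ whenever $p,p'$ both lie at distance $s$ below $p\vee p'$. Then $\int\|f'\|^2\,d\mu\ge q/16$.*

*Proof.* Let $E_j$ be the average of
$$
4^j\,\mathbb E\|f(\gamma(a+2^{-j}))-f(\gamma(a))\|^2
$$
over the dyadic intervals $[a,a+2^{-j}]\subseteq[0,1]$. Let $\Delta_1,\Delta_2$ be the increments of $f\circ\gamma$ over the two halves of such an interval. By the parallelogram law, $E_{j+1}-E_j$ is the average of $4^j\,\mathbb E\|\Delta_2-\Delta_1\|^2$.

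For $j<q$, the curve $\gamma$ is at a branch point at the midpoint of the interval. Condition on $\gamma$ up to that time. Then $\Delta_1$ is fixed, so
$$
\mathbb E\|\Delta_2-\Delta_1\|^2\ge\tfrac12\mathbb E\|\Delta_2-\tilde\Delta_2\|^2,
$$
where $\tilde\Delta_2$ comes from an independent continuation. With probability $1/2$ the continuations separate at once, and then $\|\Delta_2-\tilde\Delta_2\|\ge2^{-j-1}$. Hence $E_{j+1}-E_j\ge1/16$ and $E_q\ge q/16$. Finally, $E_q\le\int\|f'\|^2d\mu$ by Cauchy–Schwarz. $\square$

**Theorem 5 (Lower bound).** *For $N\ge8$,*
$$
c_2(\mathcal P_N)\ge\frac1{16}\sqrt{N\,\lfloor\log\log(N/2)\rfloor}.
$$
*The same bound holds for the subspace of equidistant trees.*

*Proof.* Put $q=\lfloor\log\log(N/2)\rfloor$, so that $\mathbb B$ has at most $N/2$ tips. Of $N-1$ labels, fix one at each tip. Place the remaining $M\ge N/4$ labels at arbitrary points $p_1,\dots,p_M\in\mathbb B$. For distinct labels $x,y$, let $u_{xy}$ be the height of the lowest common ancestor of their positions. This defines a map $u:\mathbb B^M\to\mathcal V_{N-1}$. If every label moves by at most $\delta$, every entry of $u$ changes by at most $\delta$.

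Let $F$ be a noncontracting $L$-Lipschitz map from $\mathcal V_{N-1}$ to a Hilbert space, and set $f=F\circ u$. By Rademacher's theorem for Hilbert-valued maps, $f$ is differentiable almost everywhere on each product of edges. At such a point, averaging over independent signs gives
$$
\sum_{x=1}^M\|\partial_xf\|^2=\mathbb E_\epsilon\Big\|\sum_{x=1}^M\epsilon_x\partial_xf\Big\|^2\le L^2. \tag{2}
$$

Now fix all positions except $p_x$. Suppose $p_x$ is changed from $p$ to $p'$, both at distance $s$ below $p\vee p'$. For a label $y$ fixed at a tip below $p$, the entry $u_{xy}$ changes by $s$. So Lemma 4 applies to $f$ as a function of $p_x$.

Integrating (2) against $\mu^{\otimes M}$ therefore gives $L^2\ge Mq/16\ge Nq/64$. Lemma 3(1) completes the proof. $\square$

## 4 Embedding Palm Tree Space in Hilbert Space

The coordinates of our embedding come mostly from randomized procedures that output an approximate description of a tree. We use the square roots of the output probabilities. Two trees with no description in common are then sent to orthogonal vectors. Moreover, a random choice contributes to the Lipschitz constant only once, however many leaves depend on it.

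### 4.1 Smooth Random Rounding

A dot denotes differentiation along a path, and statements about derivatives hold at almost every time. We repeatedly use the fact that a Lipschitz function of time has derivative zero almost everywhere on each of its level sets.

**Definition 6.** A *rounding* on an open set $O\subseteq\mathcal V(X)$ is a map $\Psi:O\to\mathbb R^\Omega$, with $\Omega$ finite, whose values are nonnegative unit vectors and which is locally $L$-Lipschitz for some $L$. We view it as a procedure that outputs $\omega$ with probability $\Psi_\omega(u)^2$. The output $\omega$ is *possible* at $u$ if $\Psi_\omega(u)>0$. The *cost* of $\Psi$ along a path is $\|\dot\Psi\|^2$.

The cost is one quarter of the Fisher information of the output. If no output is possible at both $u$ and $v$, then $\|\Psi(u)-\Psi(v)\|=\sqrt2$. The next lemma is the usual chain rule for Fisher information.

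**Lemma 7.** *Let $\Psi$ be a rounding on $O$, and for each $\omega$ let $\Xi^\omega$ be a rounding on $\{\Psi_\omega>0\}$. Running $\Psi$, then running $\Xi^\omega$ on output $\omega$, and retaining both outputs is a rounding on $O$. Its cost is*
$$
\|\dot\Psi\|^2+\sum_\omega\Psi_\omega^2\,\|\dot\Xi^\omega\|^2 .
$$

*Proof.* The combined map has blocks $\Psi_\omega\Xi^\omega$, extended by zero. Consider a path in $O$. If $\Psi_\omega$ stays positive on it, the product rule bounds the change of the block by a fixed multiple of the length. If $\Psi_\omega$ vanishes somewhere on it, such a bound follows because the block has norm $\Psi_\omega$. This gives the Lipschitz condition.

Where $\Psi_\omega>0$, the block has derivative $\dot\Psi_\omega\Xi^\omega+\Psi_\omega\dot\Xi^\omega$. The two terms are orthogonal because $\|\Xi^\omega\|=1$. Where $\Psi_\omega=0$, both the block and $\Psi_\omega$ have derivative zero almost everywhere. $\square$

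Thus expected costs add over successive steps. A random choice whose law does not depend on $u$ is free. So is any further output that is a locally constant function of $u$ once the earlier outputs are fixed.

**Example 8.** Write a real number as $a=j+s$ with $j\in\mathbb Z$ and $0\le s<1$. Let $\operatorname{rd}(a)$ equal $j$ with probability $\cos^2(\pi s/2)$, and $j+1$ otherwise. Then $|\operatorname{rd}(a)-a|<1$. If $a$ is a bounded Lipschitz function of $u$, this is a rounding of cost $\pi^2\dot a^2/4$.

For $a\ge0$ and $\lambda>0$, we also use
$$
\operatorname{down}_\lambda(a)=\lambda\operatorname{rd}\big((a/\lambda-1)_+\big).
$$
This output is nonnegative, lies in $[a-2\lambda,a]$, and is either zero or strictly less than $a$. Its cost is at most $\pi^2\dot a^2/(4\lambda^2)$, and is zero where $a\le\lambda$.

### 4.2 Rounding a Tree at One Scale

Rounding all entries of $u$ to accuracy $r$ can cost order $N^2/r^2$. A recursion reduces this to order $N/r^2$.

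**Proposition 9.** *There is an absolute constant $C_0$ with the following property. For every finite $X$ and $r>0$, there is a rounding $\Phi_{X,r}$ on $\mathcal V(X)$, of cost at most $C_0|X|/r^2$, such that $\|u-v\|_\infty\le r$ whenever some output is possible at both $u$ and $v$.*

*Proof.* We use induction on $N=|X|$, for all $r$ at once. For $N\le144$, output $\operatorname{rd}(2u_{xy}/r)$ for every pair. For $N>144$, put $\lambda=r/6$ and proceed as follows.

1. Output a uniformly random set $S\subset X$ of $\lceil N/144\rceil\le N/72$ *landmarks*. Put $h_x=\min_{s\in S}u_{xs}$.
2. Run $\Phi_{S,\lambda}$ on $u|_S$. For each of its outputs, fix in advance some $\theta\in\mathcal V(S)$ at which that output is possible. The $\theta$ obtained satisfies $\|u|_S-\theta\|_\infty\le\lambda$.
3. For each $x$, output $j_x=\operatorname{rd}(h_x/\lambda)$. Also output the cluster $Q_x$ of $\theta$ at height $(j_x+2)\lambda$ that contains $\{s\in S:u_{xs}<(j_x+1)\lambda\}$.
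4. For each ordered pair $x\ne y$, output $\operatorname{rd}((h_x-u_{xy})_+/\lambda)$.

The set in step 3 contains every landmark nearest to $x$, and its $\theta$-diameter is at most $(j_x+2)\lambda$. So $Q_x$ is well defined. It is locally constant in $u$ because the defining inequality is strict.

*Cost.* Step 2 costs at most $C_0(N/72)/\lambda^2=C_0N/(2r^2)$. Step 3 costs at most $\pi^2N/(4\lambda^2)$.

In step 4, a pair costs at most $\pi^2/\lambda^2$, and it is free unless $h_x>u_{xy}$. Fix $x$ and list the other points by increasing distance from $x$. For the $i$-th point $y$, the event $h_x>u_{xy}$ requires $S$ to miss the first $i$ points. This has probability at most $(1-1/144)^i$. So step 4 has expected cost at most $144\pi^2N/\lambda^2$.

The total is at most $C_0N/r^2$ once $C_0$ is a sufficiently large absolute constant.

*Accuracy.* Suppose the same output is possible at $u$ and $v$, and fix $x\ne y$. Let $s,s'$ be landmarks nearest to $x,y$ for $u$, and let $\sigma$ be a landmark nearest to $x$ for $v$. Both $s$ and $\sigma$ lie in $Q_x$, so $v_{s\sigma}\le(j_x+3)\lambda$. Also $v_{x\sigma}<(j_x+1)\lambda$. Therefore
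$$
v_{xs}\le(j_x+3)\lambda\le h_x(u)+4\lambda .
$$
Likewise $v_{ys'}\le h_y(u)+4\lambda$. By induction, $v_{ss'}\le u_{ss'}+\lambda$.

Put $H(u)=\max(u_{xy},h_x(u))$. The ultrametric inequality shows that $h_x(u)$, $h_y(u)$ and $u_{ss'}$ are all at most $H(u)$. Hence
$$
H(v)\le\max(v_{xs},v_{ss'},v_{s'y})\le H(u)+4\lambda .
$$
By symmetry, $|H(u)-H(v)|\le4\lambda$. Finally, $u_{xy}=H(u)-(h_x(u)-u_{xy})_+$, and by step 4 the last term changes by at most $2\lambda$ between $u$ and $v$. Thus $|u_{xy}-v_{xy}|\le6\lambda=r$. $\square$

Using $r\Phi_{X,r}$ at every dyadic scale $r$ would give an infinite total in this cost bound. The rest of the construction ensures that each leaf contributes at only a few scales.

### 4.3 Locating Leaves on a Tree of Landmarks

Fix $S\subseteq X$ and an integer $k\ge8$. Let $\mathcal A=\{A\subseteq S:1\le|A|\le k\}$. For vectors indexed by $\mathcal A$, write $|z|$ for the $\ell_1$ norm and $\wedge$ for the coordinatewise minimum.

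Let $b\ge0$ have *laminar* support, meaning that any two sets in its support are nested or disjoint. Define $T(b)$ to be the set of vectors $0\le z\le b$ such that

- the support of $z$ is a chain, and
- $z_E=b_E$ whenever $E$ strictly contains a set in that support.

With the $\ell_1$ distance, $T(b)$ is a finite metric tree rooted at $0$, with an edge of length $b_A$ for each $A\in\operatorname{supp}b$. The coordinate $z_A$ is the length of edge $A$ traversed on the way from the root to $z$. The ancestors of $z$ are the points $z'\le z$ of $T(b)$, and $z\wedge z'$ is the last common ancestor of $z$ and $z'$. Each point has at most $k$ nonzero coordinates. If $0\le\beta\le b$, then $z\mapsto z\wedge\beta$ maps $T(b)$ to $T(\beta)$.

Call $\lfloor\log|A|\rfloor$ the *rank* of $A$. There are at most $m=\lfloor\log k\rfloor+1$ ranks.

**Lemma 10.** *Let $p,q\in T(b)$ and $o=p\wedge q$, with $o\ne p$ and $o\ne q$. After possibly interchanging $p$ and $q$, no rank occurs in both $\operatorname{supp}o$ and $\operatorname{supp}(p-o)$.*

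*Proof.* Take $A\in\operatorname{supp}(p-o)$ and $A'\in\operatorname{supp}(q-o)$. They are distinct. If $A\subsetneq A'$, then $p_{A'}=b_{A'}\ge q_{A'}$, which is impossible. The reverse inclusion is excluded in the same way, so $A$ and $A'$ are disjoint. Every set in $\operatorname{supp}o$ is comparable with both, and therefore contains both.

If the claim fails, we can choose $A$ and $A'$ so that each shares its rank with a set in $\operatorname{supp}o$. Both then have the rank $\ell$ of the smallest set $E$ in $\operatorname{supp}o$. But $|E|\ge|A|+|A'|\ge2^{\ell+1}$, a contradiction. $\square$

Now let $u\in\mathcal V(X)$. For $A\in\mathcal A$, let $\tau_A$ be the least $u_{as}$ with $a\in A$ and $s\in S\setminus A$, or 1 if $A=S$. Define
$$
b_A(u)=(\tau_A-\operatorname{diam}A)_+,\qquad p^x_A(u)=\big(\tau_A-\operatorname{diam}(A\cup\{x\})\big)_+ .
$$
These functions are 2-Lipschitz in $u$. The first is the length of the interval of heights $t<1$ at which $A$ is a cluster of $u|_S$. The second is the length of the final part of that interval on which $B_t(x)\cap S=A$.

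In particular, $b(u)$ has laminar support, of size at most $2|S|$. Also $p^x(u)\in T(b(u))$. Indeed, its support is a chain, and if $p^x_A>0$ and $E\supsetneq A$, then $\operatorname{diam}E\ge\tau_A>\operatorname{diam}(A\cup\{x\})$, so that $p^x_E=b_E$. We regard $p^x(u)$ as the point where $x$ attaches to the tree of landmarks.

Let $h_x$ and $g_x$ be the smallest and the $(k+1)$-st smallest of the numbers $u_{xs}$, $s\in S$, taking the value 1 when there is no such number. Both are 1-Lipschitz. For $t<1$, we have $B_t(x)\cap S\in\mathcal A$ exactly when $h_x\le t<g_x$. The interval description therefore gives
$$
|p^x|=g_x-h_x,\qquad |p^x\wedge p^y|=\big(g_x-\max(u_{xy},h_x)\big)_+ . \tag{3}
$$

**Proposition 11.** *There is a map $G_{S,k}:\mathcal V(X)\to\ell_2$, with squared Lipschitz constant at most $C(|X|\log\log k+k^3|S|)$, such that for all $u,v$ and $x$,*
$$
\|G_{S,k}(u)-G_{S,k}(v)\|\ge\max\big(|p^x(u)-p^x(v)|,\ |g_x(u)-g_x(v)|\big).
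$$

*Proof.* Let $a_\ell(z)$ be the sum of the coordinates of $z$ of rank $\ell$. For a scale $r\in2^{\mathbb Z}$, put
$$
W_r(z)=\sum_{\ell=0}^{m-1}\Big(\min\big(a_\ell(z),\tfrac r2\big)-\frac r{100m}\Big)_+ .
$$
This function is Lipschitz, nondecreasing in each coordinate, and zero at $0$. Define a rounding $\Psi_r$ in two steps.

1. For every $A\in\mathcal A$, output $\beta_A=\operatorname{down}_{r/(100k)}(\min(b_A(u),r))$. Then $0\le\beta\le b(u)$, so $z^x=p^x(u)\wedge\beta$ lies in $T(\beta)$.
2. For every $x$, output $\omega_x=\operatorname{down}_{r/100}(W_r(z^x))$. Also output the first point $\zeta^x$ on the segment from the root to $z^x$ at which $W_r=\omega_x$.

Given $\beta$ and $\omega_x$, there are finitely many candidates for $\zeta^x$, and $\zeta^x$ is locally constant in $u$. Indeed, if $\omega_x=0$ it is the root. Otherwise $\omega_x<W_r(z^x)$, so $\zeta^x$ is a strict ancestor of $z^x$ and hence of all nearby points of $T(\beta)$.

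Step 1 gives $\beta_A\ge\min(b_A(u),r)-r/(50k)$. Consequently, every vector $0\le y\le b(u)$ with at most $k$ nonzero coordinates satisfies
$$
|y\wedge\beta|\ge\min(|y|,r)-r/50. \tag{4}
$$

Define
$$
G_{S,k}(u)=100\Big((h_x)_x,\ (g_x)_x,\ (k\,b_A)_A,\ \big(r(\Psi_r(u)-\Psi_r(0))\big)_{r\in2^{\mathbb Z}}\Big).
$$

*Lipschitz bound.* Along a path, the first three blocks have squared speed at most $2|X|+8k^2|S|$, before the factor 100. It remains to bound $\sum_r r^2\|\dot\Psi_r\|^2$.

In step 1, a set $A$ costs at most $Ck^2/r^2$, and it is free unless $r/(100k)<b_A<r$. At most $2|S|$ sets have $b_A>0$, and each meets this condition at no more than $C\log k$ scales. So step 1 contributes at most $Ck^3|S|$ to the sum.

For step 2, fix $x$. Let $\rho_x$ be the sum of the coordinates of $p^x(u)$ of the lowest rank in its support, with $\rho_x=0$ if $p^x(u)=0$. This number depends on neither $r$ nor $\beta$. We claim that $x$ is free at scale $r$ unless
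$$
\rho_x<r<100m\,\rho_x. \tag{5}
$$

Given $\beta$, a coordinate of $z^x$ has derivative zero unless $0<z^x_A<\beta_A$. In that case $0<p^x_A<b_A$, so $A$ is the smallest set in the support of $p^x$. Thus at most one coordinate moves, and it has speed at most 2. Let $\ell$ be its rank, so that $\rho_x=a_\ell(p^x)$.

The derivative of $W_r(z^x)$ vanishes unless $r/(100m)<a_\ell(z^x)<r/2$. The left inequality gives $r<100m\rho_x$. Apply (4) to the part of $p^x$ of rank $\ell$. The right inequality then gives $\min(\rho_x,r)<r/2+r/50$, so $\rho_x<r$. This proves the claim.

Condition (5) holds at no more than $C\log\log k$ scales, and at each of them $x$ costs at most $C/r^2$. So step 2 contributes at most $C|X|\log\log k$. Integrating along paths proves the Lipschitz bound uniformly for every finite set of scales. Passing to the limit proves it for $G_{S,k}$, and comparison with $u=0$ shows that $G_{S,k}$ takes values in $\ell_2$.

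*Separation.* The assertion about $g_x$ is immediate. Put $D=|p^x(u)-p^x(v)|$ and suppose $D>0$. We may assume that $h_x$, $g_x$ and each $kb_A$ change by less than $D/100$ between $u$ and $v$, since otherwise we are done. Set
$$
b=b(u)\wedge b(v),\qquad p=p^x(u)\wedge b,\qquad q=p^x(v)\wedge b,\qquad o=p\wedge q .
$$
The points $p,q\in T(b)$ are within $D/100$ of $p^x(u),p^x(v)$, respectively. Hence $0.98D\le|p-q|\le D$, and (3) gives $\big||p|-|q|\big|\le0.04D$. The numbers $|p-o|$ and $|q-o|$ have sum $|p-q|$ and difference $|p|-|q|$, so both lie in $[0.47D,D]$. By Lemma 10, after possibly interchanging $u$ and $v$, the vectors $o$ and $p-o$ use disjoint sets of ranks.

Choose the scale $r$ with $2D\le r<4D$. Suppose some output of $\Psi_r$ is possible at both $u$ and $v$. Then $\beta\le b$, and the two values of $z^x$ are $p\wedge\beta$ and $q\wedge\beta$. Their common ancestor $\zeta^x$ satisfies $\zeta^x\le o\wedge\beta$. Therefore
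$$
W_r(p\wedge\beta)-W_r(o\wedge\beta)\le W_r(p\wedge\beta)-\omega_x\le r/50 .
$$
On the other hand, the ranks are disjoint and $|p-o|\le r/2$. Together with (4), this gives
$$
\begin{aligned}
W_r(p\wedge\beta)-W_r(o\wedge\beta)&=W_r\big((p-o)\wedge\beta\big)\\
&\ge|(p-o)\wedge\beta|-r/100\\
&\ge0.47D-0.03r>0.08r .
\end{aligned}
$$
This is a contradiction. So $r\|\Psi_r(u)-\Psi_r(v)\|=\sqrt2\,r\ge D$. $\square$

### 4.4 Palm Tree Space Embeds with Nearly Optimal Distortion

Proposition 11 detects a change in $u_{xy}$ when the cluster containing $x$ and $y$ grows slowly over a long range of heights. When the cluster grows quickly we use Proposition 9. For each leaf, this second case can occur at only a few scales.

**Theorem 12 (Embedding).** *For $N\ge8$, both $c_2(\mathcal V_N)$ and $c_2(\mathcal P_N)$ are at most $C\sqrt N\log\log N$.*

*Proof.* By Lemma 3(2), it suffices to treat $\mathcal V_N$. Put $K_0=1$ and $K_i=2^{(4/3)^{i-1}}$ for $i\ge1$, so that $K_{i+1}\le2K_i^{4/3}$. Let $\kappa\le C\log\log N$ be the largest index with $K_\kappa\le N$. For $0\le i\le\kappa$, define
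$$
R_i(x)=\min\{t\ge0:|B_t(x)|\ge K_i\}.
$$
This is an order statistic of a row of $u$, and so is 1-Lipschitz in $u$.

*Coordinates for slow growth.* For $0\le i\le\kappa$, put $k_i=\lceil8K_i^{1/3}\rceil$. Let $\mathbb P_i$ be the law of a set $S$ that contains each leaf independently with probability $1/K_i$. Define
$$
G_i=\big(\sqrt{\mathbb P_i(S)}\,G_{S,k_i}\big)_{S\subseteq X}.
$$
Since $k_i^3\,\mathbb E_i|S|\le CN$, Proposition 11 bounds the squared Lipschitz constant of $G_i$ by $CN\log\log N$.

*Coordinates for fast growth.* Fix a 2-Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[1,8]$ and vanishes outside $(1/2,16)$. For $r\in2^{\mathbb Z}$, put
$$
\chi_{r,x}=\max_{0\le i<i'\le\kappa}\chi\Big(\frac{R_{i'}(x)-R_i(x)}r\Big).
$$
Let $\Theta_r$ be the rounding that outputs $Y=\{x:\operatorname{rd}(\chi_{r,x})=1\}$ and then runs $\Phi_{Y,r}$ on $u|_Y$. Each $\chi_{r,x}$ is $(4/r)$-Lipschitz. By Lemma 7 and Proposition 9, the cost of $\Theta_r$ is at most
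$$
Cr^{-2}\,\#\{x:\chi_{r,x}>0\}.
$$
For fixed $u$ and $x$, we have $\chi_{r,x}>0$ at no more than $C\kappa^2$ scales. As in Proposition 11, it follows that $\Theta=\big(r(\Theta_r-\Theta_r(0))\big)_r$ maps into $\ell_2$ with squared Lipschitz constant at most $CN\kappa^2$.

The map $F=(\Theta,G_0,\dots,G_\kappa)$ thus has Lipschitz constant at most $C\sqrt N\log\log N$. We finish by proving that
$$
\|F(u)-F(v)\|\ge D/16,\qquad\text{where } D=\|u-v\|_\infty>0 .
$$
Interchanging $u$ and $v$ if necessary, choose $x,y$ and $t$ with $u_{xy}=t$ and $v_{xy}=t+D$. Clusters and the heights $R_i$ below refer to $u$. Consider the intervals $(t,t+D/3)$ and $(t+2D/3,t+D)$.

*Case 1: each interval contains some $R_i(x)$.* Then $D/3<R_{i'}(x)-R_i(x)<D$ for two indices $i<i'$ whose heights exceed $t$. The clusters of $x$ and $y$ agree from height $t$ onward, so these two heights are the same for $y$.

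Choose the scale $r\in(D/6,D/3]$. Then $\chi_{r,x}=\chi_{r,y}=1$ at $u$, so every output of $\Theta_r$ possible at $u$ has $x,y\in Y$. Since $|u_{xy}-v_{xy}|>r$, Proposition 9 shows that no such output is possible at $v$. Hence $\|F(u)-F(v)\|\ge\sqrt2\,r>D/6$.

*Case 2: one of the intervals, say $(t_1,t_2)$, contains no $R_i(x)$.* Then there is an $i\leq\kappa$ with $K_i\le|B_\tau(x)|<K_{i+1}$ for all $\tau\in(t_1,t_2)$. Under $\mathbb P_i$, the set $S$ misses the smallest of these clusters with probability at most $1/e$. It has more than $k_i$ points in the largest with probability at most $1/4$, by Markov's inequality. So with probability at least $1/3$,
$$
h_x(u)\le t_1\quad\text{and}\quad g_x(u)\ge t_2 .
$$
For such $S$, formula (3) gives
$$
\begin{aligned}
|p^x(u)\wedge p^y(u)|&\ge g_x(u)-t_1,\\
|p^x(v)\wedge p^y(v)|&\le(g_x(v)-t_2)_+\le g_x(u)-t_2+|g_x(u)-g_x(v)| .
\end{aligned}
$$
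Subtracting, and using $t_2-t_1=D/3$, we obtain
$$
D/3\le|p^x(u)-p^x(v)|+|p^y(u)-p^y(v)|+|g_x(u)-g_x(v)| .
$$
Proposition 11 now gives $\|G_{S,k_i}(u)-G_{S,k_i}(v)\|\ge D/9$. Hence $\|G_i(u)-G_i(v)\|\ge D/(9\sqrt3)>D/16$. $\square$

## 5 Comparisons with Other Geometries

The iterated logarithm in Theorem 5 disappears if the target may be nonpositively curved, or if the metric is raised to a power less than one.

### 5.1 Nonpositively Curved Targets

The next statement is assembled from known ideas and is included for comparison. Embeddings of tropical linear spaces into buildings are well established; see Battistella et al. (2023).

We use the following facts about the ultrametric norms on a $d$-dimensional vector space over $\mathbb Q_2$ (Goldman and Iwahori, 1963; Rémy et al., 2011; Haettel, 2021, Proposition 3.1). Any two such norms $\eta,\eta'$ have the form $\max_i e^{a_i}|\xi_i|$ and $\max_i e^{a'_i}|\xi_i|$ in a common basis. The quantity $\|a-a'\|_2$ defines a CAT(0) metric on the set of norms. Moreover, $\|a-a'\|_\infty=\sup_{\xi\neq 0}|\ln(\eta(\xi)/\eta'(\xi))|$.

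**Proposition 13.** *For $N\ge8$, the least distortion of a map from $\mathcal P_N$ to a CAT(0) space lies between $c\sqrt N$ and $C\sqrt N$.*

*Proof.* For the upper bound, apply (1). The vector $a$ is sent to Euclidean space with distortion at most $\sqrt N$. To $u$ we associate the following quotient norm on $\{\xi\in\mathbb Q_2^{N-1}:\sum_x\xi_x=0\}$:
$$
\eta_u(\xi)=\inf\Big\{\max_{x<y}|c_{xy}|e^{u_{xy}}:\ \xi=\sum_{x<y}c_{xy}(e_x-e_y)\Big\}.
$$
Clearly $|\ln(\eta_u/\eta_v)|\le\|u-v\|_\infty$.

We claim that $\eta_u(e_x-e_y)=e^{u_{xy}}$. Take any representation of $e_x-e_y$, and sum its coordinates over $E=\{x\}\cup\{z\neq x:u_{xz}<u_{xy}\}$. The result is 1, so some pair with exactly one point in $E$ has a coefficient of absolute value at least 1. Every such pair has $u$-value at least $u_{xy}$. This gives $\eta_u(e_x-e_y)\ge e^{u_{xy}}$, and the reverse inequality is trivial.

Thus $\sup|\ln(\eta_u/\eta_v)|=\|u-v\|_\infty$, and $u\mapsto\eta_u$ has distortion at most $\sqrt N$ for the CAT(0) metric. The product of the two targets is CAT(0), which proves the upper bound.

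For the lower bound, let $F$ be a noncontracting $L$-Lipschitz map from $([0,1]^d,\|\cdot\|_\infty)$ to a CAT(0) space. By Kirchheim (1994), at almost every $x$ there is a seminorm $\sigma$ such that
$$
d(F(y),F(z))=\sigma(y-z)+o(\|y-x\|+\|z-x\|).
$$
In a CAT(0) space, the squared diagonals of a quadrilateral sum to at most its squared sides (see Berg and Nikolaev, 2008). Hence $\sigma(y+z)^2+\sigma(y-z)^2\le2\sigma(y)^2+2\sigma(z)^2$. Applying this to $y+z$ and $y-z$ gives the reverse inequality, so $\sigma$ satisfies the parallelogram law. Averaging over sign vectors gives
$$
L^2\ge\mathbb E\,\sigma(\epsilon)^2=\sum_i\sigma(e_i)^2\ge d .
$$
Take $d=\lfloor(N-1)/2\rfloor$ and apply Lemma 3(1). $\square$

### 5.2 Powers of the Tropical Metric

The upper bound below combines Proposition 9 with the summation over scales of Assouad (1983). The lower bound is a version of the Fourier argument for metric cotype (Mendel and Naor, 2008).

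**Theorem 14.** *For $0<\alpha<1$ there is a constant $C_\alpha$ such that, for all $N\ge8$,*
$$
cN^{\alpha/2}\le c_2(\mathcal P_N,d_{\rm tr}^{\,\alpha})\le C_\alpha N^{\alpha/2}.
$$

*Proof.* By Lemma 3, it suffices to prove the same bounds for $\mathcal V_N$ with $N\ge4$. Put $F=\big(r^\alpha(\Phi_{X,r}-\Phi_{X,r}(0))\big)_{r\in2^{\mathbb Z}}$ and $D=\|u-v\|_\infty$. Proposition 9 gives
$$
\|F(u)-F(v)\|^2\le\sum_r r^{2\alpha}\min(2,\,C_0ND^2/r^2)\le C_\alpha^2N^\alpha D^{2\alpha}.
$$
The scale $r\in[D/2,D)$ alone contributes $2r^{2\alpha}\ge D^{2\alpha}/2$. This proves the upper bound.

For the lower bound, let $d=\lfloor N/4\rfloor$. Map $(\mathbb R/\mathbb Z)^d$ into $[0,1]^{2d}\subseteq\mathcal V_N$ by applying $\theta\mapsto\frac12(1+\cos2\pi\theta,\,1+\sin2\pi\theta)$ in each coordinate. Let $f$ be the composition with a Hilbert-valued map that is noncontracting and $L$-Lipschitz for $\|\cdot\|_\infty^\alpha$.

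We have $\|f(\theta+e_j/2)-f(\theta)\|\ge1/2$ for every $j$. Let $s(\xi)$ be the number of nonzero entries of $\xi\in\mathbb Z^d$. Parseval's identity, summed over $j$, gives
$$
\sum_\xi s(\xi)\|\hat f(\xi)\|^2\ge d/16 .
$$
Let $y$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$. Since $|\sin t/t|\le1-c\min(t^2,1)$, we have $1-\mathbb E\cos(2\pi\,\xi\cdot y)\ge c\,s(\xi)/d$. Using Parseval's identity again,
$$
L^2(\pi^2/d)^\alpha\ge\mathbb E_{\theta,y}\|f(\theta+y)-f(\theta)\|^2\ge\frac cd\sum_\xi s(\xi)\|\hat f(\xi)\|^2\ge c .
$$
Hence $L\ge c\,d^{\alpha/2}$. $\square$

Table 1 collects the bounds.

| Metric | Maps allowed | Order of least distortion |
|---|---|---|
| $d_{\rm tr}$ | Linear, into Hilbert space | $N$ |
| $d_{\rm tr}$ | Arbitrary, into Hilbert space | Between $\sqrt{N\log\log N}$ and $\sqrt N\log\log N$ |
| $d_{\rm tr}$ | Arbitrary, into a CAT(0) space | $\sqrt N$ |
| $d_{\rm tr}^{\,\alpha}$, fixed $0<\alpha<1$ | Arbitrary, into Hilbert space | $N^{\alpha/2}$ |

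*Table 1: Distortion of palm tree space with $N\ge 8$ leaves.*

## 6 Discussion

Nonlinear coordinates reduce the discrepancy between tropical and Euclidean distances on tree space from order $N$ to order at most $\sqrt N\log\log N$. No coordinates reduce it to order $\sqrt N$.

### Statistical Implications

Every positive semidefinite kernel on $\mathcal P_N$ defines a map into Hilbert space. Theorem 5 therefore limits how closely any kernel distance can follow the tropical metric, and Theorem 12 shows that some kernel nearly attains the limit.

Since Euclidean distortion is determined by finite subsets, the lower bound also applies to methods that choose coordinates after seeing the sample. It is a worst-case statement, however. A sample of $M$ trees always embeds with distortion $O(\log M)$ (Bourgain, 1985), so samples that exhibit the bound must be very large.

### Future Work

We have not determined the exact power of $\log\log N$ in $c_2(\mathcal P_N)$. The lower bound uses one binary tree, whereas the embedding pays for such a tree in each of about $\log\log N$ ranges of cluster sizes. Whether these costs must accumulate is open.

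We also make no claim of computational efficiency. It would be useful to find a kernel with comparable distortion that can be evaluated in time polynomial in $N$.
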